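# A short proof of exponential convergence and robustness of least-squares identification with a decaying memory filter under initial excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glushchenko, Petrov and Lastochkin proposed to identify a linear time-invariant (LTI) plant by combining an exponentially weighted integral filter with recursive least squares (RLS) with a forgetting factor. Their main theorem concerns bounded signals and an initially excited regressor. It states that the parameter error converges exponentially to zero in the absence of disturbances, and to an explicitly given ball in their presence. We give a short proof of this theorem, with the same rate constant and the same radius. The proof combines a classical RLS identity with the observation that the filtered signals have limits. The parameter error then has a limit too, and this limit lies strictly inside the ball. No Lyapunov function and no estimate of the disturbance along the trajectory are needed. The argument also shows that the ball is reached in finite time, and that the disturbance-free decay exponent is exactly the forgetting factor.

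## Introduction

Classical identification laws converge exponentially when the regressor is persistently excited (PE). A plant held at a constant setpoint usually supplies such information only during its transient. This has motivated laws that store the transient data, in a stack [2] or in an integrator [3], and so need only initial excitation (IE). A pure integrator, however, also accumulates disturbances without bound.

To remove this drawback, Glushchenko, Petrov and Lastochkin [1] placed the weight $e^{-\beta t}$ under the integral and applied RLS with forgetting to the filtered regression. Theorem 1 of [1] gives the convergence rate and the ultimate bound of the resulting loop. Its proof differentiates a quadratic Lyapunov function with and without the disturbance, studies an annulus between two of its level sets, completes a square and integrates two differential inequalities. The later paper [4] keeps the Lyapunov argument for a scalar regressor.

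For RLS in general, exponential convergence under PE goes back to [5], and discrete-time ultimate bounds are obtained by Lyapunov methods in [6]. The shortest disturbance-free argument known to us rests on an identity found in Slotine and Li [7, (8.108)]: the inverse gain matrix times the parameter error obeys a linear equation with a scalar coefficient. Ortega, Romero and Aranovskiy [8] use this identity to construct and analyze a different estimator under IE. To reach the theorem of [1] by the usual route from this identity, one must still bound the gain matrix by an excitation estimate, bound the forced response, and reconcile both bounds with the constants of [1].

This paper keeps the identity and replaces the two estimates by a single passage to the limit. Because of the weight $e^{-\beta t}$, the filtered regressor and the filtered disturbance both converge. The identity expresses the parameter error as the quotient of two stable first-order filters driven by these signals, so the error converges as well. The same limit bounds the gain matrix and settles the comparison with the constants of [1]. The convergence of the filtered regressor is noted in [1], but the proof of the main theorem there uses only its upper and lower bounds. The saving over the route through [7, 8] is modest without disturbances. It lies mainly in the robustness statement, which becomes one inequality between constants.

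## Problem statement

The standard parametrization of a stable LTI plant [1, (3)] is the regression

$$y(t)=\theta^T\omega(t)+\eta_0(t)+w(t),\qquad \theta,\ \omega(t)\in\mathbb R^N. \tag{1}$$

Here $\theta$ is constant and unknown, $N=n+m+1$ for a transfer function of degrees $m$ and $n$, the term $\eta_0$ is caused by the initial conditions, and $w$ is a disturbance. As in [1], the signals $\omega,\eta_0,w$ are given bounded functions of time, which we take to be measurable. Nothing else about the plant is used. Let $\delta=\sup_{t\ge0}\max_i|\omega_i(t)|$. All vectors are columns, and $\|\cdot\|$ is the Euclidean norm or the matrix norm induced by it.

*Definition 1*: The regressor is initially excited ($\omega\in$ IE) if, for some $T>0$ and $\alpha>0$,

$$\int_0^T\omega(\tau)\omega^T(\tau)\,d\tau\ge\alpha I. \tag{2}$$

For a memory factor $\beta>0$, the filtered signals are

$$\Omega(t)=\int_0^te^{-\beta\tau}\omega\omega^Td\tau,\qquad \Upsilon(t)=\int_0^te^{-\beta\tau}y\,\omega\,d\tau,\qquad \varepsilon(t)=\int_0^te^{-\beta\tau}(\eta_0+w)\,\omega\,d\tau. \tag{3}$$

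Thus $\Upsilon=\Omega\theta+\varepsilon$. For a forgetting factor $\lambda>0$, the adaptation loop of [1] is

$$\dot{\hat\theta}=-\Gamma\Omega\,(\Omega\hat\theta-\Upsilon),\qquad \dot\Gamma=\lambda\Gamma-\Gamma\Omega^2\Gamma,\qquad \Gamma(0)=\Gamma_0=\Gamma_0^T>0. \tag{4}$$

The parameter error is $\tilde\theta=\hat\theta-\theta$.

Let $\mu=\lambda_{\min}(\Omega(T))$, and let $\varepsilon_{\max}>0$ be any bound on all $|\varepsilon_i(t)|$, $t\ge0$. In particular, any positive bound on $\|\varepsilon(t)\|$ may be used. The rate constant and the ball of [1, (A.9), (32)] are

$$\kappa=\frac{\mu^2+\lambda p}{q},\qquad R=\frac{2\delta^2\beta^{-1}\varepsilon_{\max}\sqrt N}{\kappa q}\sqrt{\frac qp},\qquad B_R=\{x:\|x\|\le R\}. \tag{5}$$

In [1], $p$ and $q$ are written as $\lambda_{\min}(\Gamma^{-1})$ and $\lambda_{\max}(\Gamma^{-1})$ and are treated as constants, although $\Gamma$ depends on time. We allow any constants satisfying

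$$0<p\le\liminf_{t\to\infty}\lambda_{\min}(\Gamma^{-1}(t)),\qquad \limsup_{t\to\infty}\lambda_{\max}(\Gamma^{-1}(t))\le q<\infty. \tag{6}$$

*Remark 1*: Condition (6) covers eigenvalue bounds valid for all $t\ge0$, bounds valid for $t\ge T$, and the limiting eigenvalues. The last choice gives the largest $\kappa$ and the smallest $R$, hence the strongest statement. The existence of $p$ and $q$ is proved below and is not an assumption.

The aim is to prove all three assertions of [1, Theorem 1] for every such choice.

## Main results

The integrals (3) converge absolutely as $t\to\infty$. Denote the limits of $\Omega$ and $\varepsilon$ by $\Omega_\infty$ and $\varepsilon_\infty$.

*Theorem 1.* Let $\omega,\eta_0,w$ be bounded and let $\omega\in$ IE. Then the solution of (4) exists for all $t\ge0$, the matrix $\Omega_\infty$ is positive definite, and

$$\Gamma(t)\to\lambda\Omega_\infty^{-2},\qquad \tilde\theta(t)\to\Omega_\infty^{-1}\varepsilon_\infty. \tag{7}$$

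For any $p,q$ satisfying (6), one has $\kappa\le2\lambda$, and there are constants $c,c'$, independent of $\hat\theta(0)$, such that:

1) if $\varepsilon\equiv0$, then $\tilde\theta\in L_2\cap L_\infty$;

2) if $\varepsilon\equiv0$, then $\|\tilde\theta(t)\|\le ce^{-\lambda t}\|\tilde\theta(0)\|$ for all $t\ge0$. In particular, $\|\tilde\theta\|^2$ decays with rate at least $\kappa$. The largest $\kappa$ allowed by (6) is proportional to $\lambda$, so it can be made arbitrarily high;

3) for any $\varepsilon$ of the form (3), $\tilde\theta$ is bounded and remains in $B_R$ after a finite time, which is uniform over bounded sets of $\tilde\theta(0)$. Moreover, for all $t\ge0$,

$$\operatorname{dist}\big(\tilde\theta(t),B_R\big)\le\big(c\|\tilde\theta(0)\|+c'\big)e^{-\lambda t}\le\big(c\|\tilde\theta(0)\|+c'\big)e^{-0.5\kappa t}. \tag{8}$$

Items 1)–3) are the three assertions of [1, Theorem 1]. The rate in item 2) has the meaning it has in [1, (A.10)], where the bound on $\|\tilde\theta\|$ is the square root of a multiple of $e^{-\kappa t}$. The proof is given in the Appendix.

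The constants $c,c'$ depend on the signals and on the loop parameters. When $p$ is a lower bound valid from time $T$ on, one further step makes the transient bound explicit. This step is not needed for Theorem 1.

*Theorem 2.* Under the assumptions of Theorem 1, let $p,q$ satisfy (6) and let $\Gamma^{-1}(t)\ge pI$ for $t\ge T$. Then, for $t\ge T$,

$$\|\tilde\theta(t)\|\le\frac{\|\Gamma_0^{-1}\tilde\theta(0)\|}{p}\,e^{-\lambda t}+r,\qquad r=\varepsilon_{\max}\sqrt{\frac N{\lambda p}}<R. \tag{9}$$

## On two aspects of the original formulation

The first aspect is the meaning of the rate. For $\varepsilon\equiv0$, formulas (7) and (A.3) give

$$e^{\lambda t}\tilde\theta(t)\to\lambda\Omega_\infty^{-2}\Gamma_0^{-1}\tilde\theta(0).$$

The limit is nonzero whenever $\tilde\theta(0)\ne0$, so the exponent $\lambda$ in item 2) cannot be improved. The norm itself therefore decays with rate at least $\kappa$ precisely when $\kappa\le\lambda$. The example below shows that this can fail, so $\kappa$ must in general be read as a rate for the squared norm.

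The second aspect is the radius. Its derivation in [1] uses the inequality $\Omega\le\delta^2\beta^{-1}I$ [1, (19)], which does not hold in general. For $\omega=[1;\,e^{-t}]$ one has $\delta=1$, and $\Omega_\infty$ has the diagonal entry $\beta^{-1}$ and a nonzero off-diagonal entry. Its largest eigenvalue therefore exceeds $\beta^{-1}$. Our proof bounds only a diagonal entry of $\Omega$, and it shows that the radius printed in [1] is nevertheless valid.

## Analytical example

Consider the regression (1) with $\omega=\sqrt2\,[\cos t;\,\sin t]$, and let $T$ be a positive multiple of $\pi$. Direct integration gives

$$\Omega_\infty=\frac1\beta I+\frac1{\beta^2+4}\begin{bmatrix}\beta&2\\2&-\beta\end{bmatrix},\qquad \Omega(T)=(1-e^{-\beta T})\,\Omega_\infty.$$

The eigenvalues of $\Omega_\infty$ are $\beta^{-1}\pm(\beta^2+4)^{-1/2}$. With equalities in (6), formula (7) yields

$$\frac\kappa\lambda=\Big(1+(1-e^{-\beta T})^2\Big)\left(\frac{\sqrt{\beta^2+4}-\beta}{\sqrt{\beta^2+4}+\beta}\right)^2 .$$

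This ratio tends to $2$ as $\beta\to0$ and $\beta T\to\infty$. Hence the inequality $\kappa\le2\lambda$ is sharp for regressions of the form (1).

## Conclusion

For bounded signals and an initially excited regressor, the main theorem of [1] follows from the limits of two stable first-order filters. The gain matrix and the parameter error converge, and the limiting error lies strictly inside the prescribed ball. The argument relies on the decaying weight in (3), so it does not apply as it stands to filters whose outputs have no limit.

**APPENDIX**

**Theorem 1 proof.**

*Solution of the loop.* Define

$$P(t)=e^{-\lambda t}\Gamma_0^{-1}+\int_0^te^{-\lambda\tau}\,\Omega^2(t-\tau)\,d\tau. \tag{A.1}$$

This matrix is positive definite and satisfies $\dot P=-\lambda P+\Omega^2$. Hence $P^{-1}$ solves the equation for $\Gamma$ in (4), and $\Gamma=P^{-1}$ by uniqueness. The equation for $\hat\theta$ is then linear with continuous coefficients, so its solution is global.

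Since $\dot{\tilde\theta}=-\Gamma\Omega(\Omega\tilde\theta-\varepsilon)$, we obtain the identity of [7] with a disturbance term:

$$\frac d{dt}(P\tilde\theta)=(-\lambda P+\Omega^2)\tilde\theta-\Omega(\Omega\tilde\theta-\varepsilon)=-\lambda P\tilde\theta+\Omega\varepsilon. \tag{A.2}$$

Therefore

$$\tilde\theta(t)=e^{-\lambda t}\,\Gamma(t)\Gamma_0^{-1}\tilde\theta(0)+b(t),\qquad b(t)=\Gamma(t)\int_0^te^{-\lambda\tau}\,\Omega(t-\tau)\varepsilon(t-\tau)\,d\tau. \tag{A.3}$$

*Passage to the limit.* By (2) and (3), $\Omega_\infty\ge\Omega(T)\ge\alpha e^{-\beta T}I$. Dominated convergence in (A.1) and (A.3) gives

$$P(t)\to\lambda^{-1}\Omega_\infty^2>0,\qquad b(t)\to\lambda\Omega_\infty^{-2}\cdot\lambda^{-1}\Omega_\infty\varepsilon_\infty=\Omega_\infty^{-1}\varepsilon_\infty. \tag{A.4}$$

This proves (7) and the existence of $p,q$. Being continuous and convergent, $\Gamma$ and $b$ are bounded. Put $c=\sup_{t\ge0}\|\Gamma(t)\Gamma_0^{-1}\|$. Then

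$$\|\tilde\theta(t)-b(t)\|\le ce^{-\lambda t}\|\tilde\theta(0)\|. \tag{A.5}$$

*Comparison of constants.* Let $\sigma=\lambda_{\min}(\Omega_\infty)$ and $D=\delta^2/\beta$. The least eigenvalue of a symmetric matrix does not exceed a diagonal entry, and $\Omega_{11}(t)\le D(1-e^{-\beta t})$. Together with (6) and (A.4), this gives

$$0<\mu\le\sigma\le D,\qquad \mu<D,\qquad \lambda p\le\sigma^2\le\lambda q.$$

So $\kappa q=\mu^2+\lambda p$ is at most $2\sigma^2\le2\lambda q$, and it is strictly less than $2D\sigma$. Substituting in (5), we get

$$\kappa\le2\lambda,\qquad R>\frac{\sqrt N\,\varepsilon_{\max}}{\sigma}\sqrt{\frac qp}\ \ge\ \frac{\sqrt N\,\varepsilon_{\max}}{\sigma}\ \ge\ \|\Omega_\infty^{-1}\varepsilon_\infty\|. \tag{A.6}$$

*The three assertions.* If $\varepsilon\equiv0$, then $b\equiv0$, and (A.5) with $\kappa\le2\lambda$ gives item 1) and the bounds in item 2). Equalities in (6) give the largest value of $\kappa$, namely $\lambda(\mu^2+\sigma^2)/\|\Omega_\infty\|^2$. It is proportional to $\lambda$ because $\Omega$ does not depend on $\lambda$.

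In the general case, $\tilde\theta$ is bounded by (A.5). By (A.4) and (A.6), there are $R_1<R$ and $t_1$, independent of $\hat\theta(0)$, such that $\|b(t)\|\le R_1$ for $t\ge t_1$. By (A.5), $\tilde\theta(t)\in B_R$ whenever $t\ge t_1$ and $ce^{-\lambda t}\|\tilde\theta(0)\|\le R-R_1$. Finally, $\operatorname{dist}(b(t),B_R)$ vanishes for $t\ge t_1$, so it is at most $c'e^{-\lambda t}$ with $c'=e^{\lambda t_1}\sup_{t\ge0}\|b(t)\|$. Adding (A.5) gives (8). ∎

*Remark 2*: IE is a standing assumption of [1], and the $L_2$ claim of item 1) needs it, since $\tilde\theta$ is constant when $\omega\equiv0$. The $L_\infty$ claim holds without it. Indeed, let $\varepsilon\equiv0$ and $|x|_0^2=x^T\Gamma_0^{-1}x$. By (A.1) and (A.3),

$$|\tilde\theta|_0^2\le e^{\lambda t}\,\tilde\theta^TP\tilde\theta=\tilde\theta^T\Gamma_0^{-1}\tilde\theta(0)\le|\tilde\theta|_0\,|\tilde\theta(0)|_0 .$$

**Theorem 2 proof.**

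We use the standard Cauchy–Schwarz estimate for least squares. Fix $t\ge T$, and put $x=b(t)$ and $v=x^TP(t)x$. By (A.1), $\int_0^te^{-\lambda\tau}\|\Omega(t-\tau)x\|^2d\tau\le v$. Hence (A.3) gives

$$v=\int_0^te^{-\lambda\tau}\big(\Omega(t-\tau)x\big)^T\varepsilon(t-\tau)\,d\tau\le\sqrt v\;\varepsilon_{\max}\sqrt{N/\lambda}. \tag{A.7}$$

Thus $p\|x\|^2\le v\le N\varepsilon_{\max}^2/\lambda$, that is, $\|b(t)\|\le r$. Since $\|\Gamma(t)\|\le1/p$, formula (A.3) gives the bound in (9). The inequality $r<R$ follows from the strict inequality in (A.6) and $\sqrt q\ge\sigma/\sqrt\lambda$. ∎
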